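\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,array,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{When Customers Are the Only Sensors: The Heavy-Traffic Price of Selfish Learning in Parallel Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a crowdsourcing platform, a queue is observed only when a customer joins it. Selfish customers avoid queues last reported as long, so those reports grow old. We determine what this costs for $N$ parallel servers with Poisson arrivals, unlimited buffers, log-concave job sizes and load $1-\eps$, as $\eps\to0$. For identical exponential servers, the optimal mean delay is asymptotically $1/(N\eps)+L$, where $L=\log(1/\eps)/\log\log(1/\eps)$. Selfish customers suffer $1/(N\eps)+2L$. Both formulas hold uniformly in $N$, so the heavy-traffic price of anarchy (PoA) is exactly $2$, although it is $1$ under perfect information. More generally, suppose that servers form fixed speed classes and that the size distribution is polynomial near zero, with tail $\exp(-s^{b+o(1)})$. The PoA is then the product of a learning factor $1+1/b$ and a congestion factor, the ratio of the mean speed to the slowest speed. The optimum is attained asymptotically by joining the shortest reported queue and letting old reports expire. For $N\ge1/\eps$ and customers with long-run beliefs, private recommendations remove exactly the learning factor, while budget-balanced side payments remove both factors. If sizes with such a tail are instead bounded away from zero, the PoA is infinite even for identical servers.
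\end{abstract}

\section{Introduction}

Apps for restaurants, theme parks and airport checkpoints obtain congestion information from their own users. A customer who picks a queue lengthens it and also measures it for everyone who comes later. Wang and Hu \cite{wang} studied such sharing at a single queue. Li, Duan and Shroff \cite{li} formulated server selection under this \emph{human-in-the-loop learning} (HILL), describing each server by its last reported queue length and the age of that report. Their model has discounting, finite buffers and a reliable outside option. They show that with one variable server the price of anarchy (PoA) is infinite and informational mechanisms cannot bound it, and they reduce it below $2$ by side payments. They leave heterogeneous servers open.

In \cite{li} the unbounded loss comes from overuse of one server, a congestion externality of the kind known since Naor \cite{naor}. Their multi-server bound tends to $1$ as servers are added, but the arrival rate stays fixed, so the load tends to zero. This leaves open the cost of selfish \emph{learning} in a large, busy system. Identical exponential servers with no outside option isolate that cost, because with perfect information joining the shortest queue is both selfish and socially optimal \cite{winston}.

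Stale information has long been studied in load balancing \cite{mitz,dahlin,lsq}, and \cite{altman} compares selfish and optimal routing for two partly observed queues. For a fixed number of servers, routing on estimated queue lengths balances the queues in heavy traffic \cite{atar} and can be asymptotically optimal \cite{zhou,mendelson}. For many servers, \cite{anselmi} and \cite{boor} combine memory with random probes. Their fluid fixed points have queues of order $\log(1/\eps)$ at load $1-\eps$, and \cite{hellemans} finds the same order for phase-type sizes under a cavity assumption. Routing on the \emph{expected} queue length, which is what selfish customers do, is mentioned in \cite{boor} but not analyzed. Fixed update timers are shown in \cite{boor2} to maximize throughput under a strict queue limit. None of these works identifies the optimal or the selfish delay under HILL.

We therefore ask how well a crowd can route itself using only its own reports, how much selfishness costs, and which part of that cost requires money to remove. Two technical challenges arise.
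\begin{itemize}
\item The first is that \emph{observation times are endogenous}. The next report on a server depends on its last report and on those of all other servers. We need to control this feedback for every $N$, without assuming that the queues become independent.
\item The second is that \emph{rare events determine the mean delay}. Selfish and optimal routing both keep a typical queue within a constant of a moving level. They differ in how often a server runs dry unnoticed, an event whose probability is of order $\eps$.
\end{itemize}

Our results concern Poisson arrivals, unlimited buffers, fixed speed classes and log-concave sizes, as $\eps\to0$. Unless stated otherwise, the size distribution is polynomial near zero.
\begin{itemize}
\item \emph{The fundamental limit of HILL:} We find the optimal mean delay up to a factor $1+o(1)$, uniformly in $N$. With many servers it has order $\log(1/\eps)/\log\log(1/\eps)$. This improves on the order in \cite{anselmi,boor,hellemans} without using any probe, and a bounded number of probes per customer cannot improve it further.
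\item \emph{The exact heavy-traffic PoA:} For sizes with tail $\exp(-s^{b+o(1)})$, the PoA is $1+1/b$ times the ratio of the mean speed to the slowest speed. If such sizes are instead bounded away from zero, the PoA is infinite. These losses vanish in heavy traffic for fixed $N$ and appear only in large systems.
\item \emph{What information and money can each repair:} Let $N\ge1/\eps$ and let customers hold long-run beliefs. The best informational mechanism removes the factor $1+1/b$ and nothing more. Ex-post budget-balanced side payments also remove the speed ratio.
\end{itemize}

Section~\ref{s:model} presents the model and Section~\ref{s:form} the policies. Section~\ref{s:poa} compares them, Section~\ref{s:mech} designs the mechanisms, and Section~\ref{s:end} concludes. The proofs are in the appendices, and Table~\ref{tab} lists the main notation.

\section{System Model}\label{s:model}

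There are $N$ first-come-first-served servers with unlimited buffers, all empty at time $0$. Server $i$ works at speed $\mu_i$. The servers form finitely many classes, each with a fixed speed and a fixed positive share of the servers. We normalize the mean speed to $1$ and write $\mu_-$ and $\mu_+$ for the lowest and highest speeds. Customers arrive as a Poisson process of rate $\lambda=(1-\eps)N$, and each joins one server for good.

We keep the information structure of \cite{li} but drop its outside option, blocking and discounting. Our results thus concern a different regime and do not contradict those of \cite{li}.

\subsection{Learning from Customers' Reports}

Let $Q_i(t)$ be the number of customers at server $i$, taken right-continuous, and let $\bar Q=N^{-1}\sum_iQ_i$. A customer who joins server $i$ makes a \emph{visit} and reports the queue length there, counting itself. Departures are not reported. We write $k_i$ for the last report and $\alpha_i$ for its age, with $k_i=\alpha_i=0$ at time $0$. A \emph{policy} chooses each customer's server from the history of reports and their times, possibly using an independent random seed.

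\begin{table}[t]
\caption{Main notation}\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Meaning}\\\hline\hline
$N$, $1-\eps$&Number of servers and load\\\hline
$\mu_i$, $\mu_-$&Speed of server $i$ and slowest speed\\\hline
$k_i$, $\alpha_i$&Last report on server $i$ and its age\\\hline
$Q_i$, $V_i$&Queue length and unfinished work\\\hline
$a$, $b$&Exponents of the size distribution at $0$ and $\infty$\\\hline
$D^*$, $D^{(m)}$&Optimal and myopic mean delays\\\hline
$W$, $L$&Pooling and learning terms in (\ref{e:WL})\\\hline
\end{tabular}
\end{table}

\subsection{Customers' Delay Model}

Job sizes are unobserved independent copies of a variable $S>0$ with mean $1$ and a log-concave density. We use two conditions, with $a,b\in[1,\infty)$:
\begin{align}
\PP(S\le s)&=s^{a+o(1)}&&(s\to0),\tag{A}\\
\PP(S>s)&=\exp(-s^{b+o(1)})&&(s\to\infty).\tag{B}
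\end{align}
The pair $(a,b)$ is $(1,1)$ for exponential sizes, $(r,1)$ for Erlang-$r$ sizes, $(r,r)$ for Weibull sizes of shape $r\ge1$, and $(1,2)$ for normal sizes truncated at zero.

Let $V_i(t)$ be the unfinished work at server $i$. A customer who joins it has delay $(V_i+S)/\mu_i$. Write
\[
\avg{f}=\limsup_{H\to\infty}\frac1H\int_0^Hf(t)\,dt .
\]
Following Little's law, the mean delay of a policy is $D=\avg{\E\bar Q}/(1-\eps)$. Our results involve
\begin{equation}\label{e:WL}
W=\frac{\E S^2}{2N\eps},\qquad \ell=\log\frac1\eps,\qquad L=\frac{\ell}{a\log\ell}.
\end{equation}
The term $W$ is the heavy-traffic delay of one pooled server of speed $N$. From now on, $o(1)$ refers to $\eps\to0$ and is uniform in $N$.

\section{Formulating the Myopic and Socially Optimal Policies}\label{s:form}

\subsection{The Myopic Policy}

A selfish customer joins the server with the least expected delay given the reports. We allow any reasonably accurate estimate of this delay.

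\begin{definition}[Myopic policy]\label{d:myopic}
Each customer joins a server that minimizes an index $w_i$, computed from the reports and the seed, such that
\begin{equation}\label{e:M}
\frac{k_i}{\mu_i}-\alpha_i-c_0\le w_i\le\Big(\frac{k_i}{\mu_i}-\frac{\alpha_i}2\Big)^++c_0 .
\end{equation}
Here $c_0>0$ is independent of $N$ and $\eps$, and any tie-breaking rule is allowed. The mean delay is denoted by $D^{(m)}$.
\end{definition}

Appendix~\ref{a:pre} shows that the exact Bayesian expected delay satisfies (\ref{e:M}). So does the simple estimate $(k_i/\mu_i-\alpha_i)^++1/\mu_i$.

\subsection{The Social Optimum}

Let $D^*$ be the infimum of $D$ over all policies. Although this is a partially observed control problem with $N$ coupled queues, the following rule will prove asymptotically optimal.

\begin{definition}[Expiry policy]\label{d:exp}
Fix a constant $\tau\ge2/\mu_-$. Each customer joins a server that minimizes $w_i=k_i\one\{\alpha_i\le\tau\}$. Thus a report older than $\tau$ counts as zero.
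\end{definition}

This policy needs no knowledge of the load or of the shape of the size distribution. Of the service rates it needs only a lower bound.

\section{Comparing the Two Policies for PoA Analysis}\label{s:poa}

We first show that both policies balance the queues. We then compute their delays and the PoA, and finally treat sizes that are bounded away from zero.

\subsection{A Common Level under Both Policies}

Put $\nu_i=\mu_i$ for a myopic policy and $\nu_i=1$ for the expiry policy.

\begin{lemma}\label{l:ssc}
Under either policy and for all small $\eps$,
\[
\E|Q_i(t)-\nu_i\bar Q(t)|^p\le C_p\qquad(p\ge1),
\]
where $C_p$ does not depend on $N$, $\eps$, $i$ or $t$.
\end{lemma}

Appendix~\ref{a:level} proves a stronger pathwise statement. Each queue stays near its share of a common level, so the delay is governed by the height of that level. Servers can be idle only a fraction of order $\eps$ of the time. The level therefore rises until running dry becomes that unlikely.

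\subsection{Delay Comparison and the Exact PoA}

\begin{theorem}\label{t:opt}
Under (A),
\[
D^*=(1+o(1))(W+L),
\]
and the expiry policy attains this delay. The lower bound remains true if the platform may also inspect a fixed number $d$ of queues of its choice at every arrival.
\end{theorem}

The proof is in Appendix~\ref{a:opt}. Intuitively, most servers go unseen during a short interval of constant length. A server holding $y$ jobs clears them in that interval with probability about $y^{-ay}$, which equals $\eps$ when $y\approx L$.

We define the heavy-traffic price of anarchy by
\[
\mathrm{PoA}^{(m)}=\lim_{\eps\to0}\ \sup_N\frac{D^{(m)}}{D^*}.
\]
The next theorem is our main result.

\begin{theorem}\label{t:poa}
Under (A) and (B), every myopic policy satisfies
\[
D^{(m)}=(1+o(1))\Big(W+\Big(1+\frac1b\Big)\frac{L}{\mu_-}\Big).
\]
Consequently, with the mean speed normalized to $1$,
\begin{equation}\label{e:poa}
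\mathrm{PoA}^{(m)}=\Big(1+\frac1b\Big)\frac1{\mu_-}.
\end{equation}
The ratio $D^{(m)}/D^*$ tends to this value if $N\eps L\to\infty$, and to $1$ if $N\eps L\to0$.
\end{theorem}

The proof is in Appendix~\ref{a:poa}. The factor $1+1/b$ is caused by under-exploration. Selfish customers leave a queue that stands $J$ above the level alone for a time of order $J$. To climb that high, the server must stall through about $J$ such absences, which has probability about $\exp(-J^{b+1})$. Once left alone, it clears $y$ jobs with probability about $(J/y)^{ay}$. The product is largest near $J=y^{1/(b+1)}$, where it is about $y^{-ayb/(b+1)}$. In this picture a server runs dry because it was earlier reported as unusually \emph{busy}, and the level of every queue rises to compensate.

The factor $1/\mu_-$ is a congestion effect, related to the selfish overuse of fast servers found in \cite{bell}. Every server needs the same number of jobs as protection against idling. Selfish customers equalize delays instead, which puts needlessly many jobs at the fast servers.

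For identical servers, (\ref{e:poa}) is at most $2$. It equals $2$ for exponential and Erlang sizes. It equals $3/2$ for normal sizes truncated at zero; truncated normal laws are the ones fitted to delivery data in \cite{li}.

\subsection{PoA Analysis for a Minimum Service Time}

When every job takes some minimum time, regular visits can all but prevent idling at a constant level. Selfish customers do not supply such visits.

\begin{theorem}\label{t:inf}
Suppose that (B) holds and that $S\ge s_*$ for a constant $s_*>0$. For $N\ge1/\eps$, the expiry policy has bounded mean delay, whereas every myopic policy has
\[
D^{(m)}=\Big(\log\frac1\eps\Big)^{1/(b+1)+o(1)}.
\]
Hence $\mathrm{PoA}^{(m)}=\infty$, even for identical servers.
\end{theorem}

The proof is in Appendix~\ref{a:inf}. An example is a fixed set-up time followed by an exponential service.

\section{Informational and Side-payment Mechanism Design}\label{s:mech}

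We now ask which of the two factors in (\ref{e:poa}) can be removed without money.

\subsection{The Power and Limit of Informational Mechanisms}

As in \cite{kremer,lingenbrink}, the platform hides its data and gives each customer a private recommendation. Customers know the policy and the speeds. They hold \emph{long-run beliefs}: they do not know their position in the arrival sequence. Let $r(t)$ be the server that would be recommended at time $t$, and put
\[
\Phi(i,j)=\lim_{H\to\infty}\frac1H\int_0^H\E\Big[\one\{r(t)=i\}\frac{V_j(t)+1}{\mu_j}\Big]dt .
\]

\begin{definition}[Obedient informational mechanism]\label{d:info}
A policy is obedient if these limits exist, are finite, and satisfy $\Phi(i,i)\le\Phi(i,j)$ for all $i,j$. Let $D^{(\mathrm{info})}$ be the infimum of $D$ over obedient policies.
\end{definition}

\begin{theorem}\label{t:info}
Assume (A).
\begin{enumerate}
\item For identical servers, every $N$ and all small $\eps$, the expiry policy with uniformly random tie-breaking is obedient.
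\item For general speed classes and $N\ge1/\eps$,
\[
D^{(\mathrm{info})}=(1+o(1))L/\mu_- .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:mech}. Obedience in the first part reduces to doing at least as well as random routing. In the second part, a customer can always ignore the advice and pick a fast server, so no class may be much more attractive than the others. Our matching mechanism equalizes the classes' expected delays by a private randomization at time $0$.

\subsection{Side-payment Mechanism and Its Analysis}

The remaining factor can be removed by tolls in the tradition of \cite{naor,bell}. We assume that every customer who joins a server pays its toll.

\begin{definition}[Side-payment mechanism]\label{d:pay}
The platform hides the reports and acts as follows.
\begin{itemize}
\item It assigns each arrival independently to a class, with probability equal to that class's share of the total speed.
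\item Within the class, it recommends a server by the expiry policy with uniformly random tie-breaking. Let $D_m$ be the resulting mean delay in class $m$, and let $D_{\max}=\max_mD_m$.
\item It charges $D_{\max}-D_m$, in units of delay, for joining class $m$. It passes this sum to the next customer after that customer has chosen a server.
\end{itemize}
\end{definition}

\begin{theorem}\label{t:pay}
Assume (A), $N\ge1/\eps$ and small $\eps$. Under Definition~\ref{d:pay}, following the recommendation minimizes expected delay plus payment for a customer with long-run beliefs. The platform's budget is never negative, the long-run average net payment is zero, and the mean delay is $(1+o(1))D^*$.
\end{theorem}

This is also proved in Appendix~\ref{a:mech}. The prices are static and do not depend on any report.

\section{Conclusions}\label{s:end}

We determined the heavy-traffic cost of selfish learning when customers are the only source of queue information. For log-concave sizes satisfying (A) and (B), it is a factor $1+1/b$ on top of a congestion factor. With many servers and long-run beliefs, private recommendations remove the first factor, and removing the second requires payments. With a minimum service time the loss is unbounded.

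These results are asymptotic. Since $L$ grows very slowly, they should not be read as numerical predictions at moderate load. Natural next questions concern second-order terms, heavy-tailed sizes, and myopic customers who must also learn the speeds.

\appendices

\section{Preliminaries}\label{a:pre}

Constants $C,c>0$ may change from line to line and never depend on $N,\eps,i,t$. We take $\eps$ small. A probability is \emph{negligible} if it is $O(\eps^p)$ for every $p$, uniformly in $N,i,t$. Let $\Gamma_k$ be a sum of $k$ independent copies of $S$. Put $V=\sum_iV_i$ and $I=\sum_i\mu_i\one\{Q_i=0\}$. For the interval $(s,t]$, let $A(s,t)$ be the number of arrivals, $M_i(s,t)$ the number of completions at server $i$, and $B_i(s,t)$ its busy time.

\subsection{Unrevealed Work}

Give each server its own independent list of job sizes. Let $\G_t$ be generated by the seed and by all arrivals, choices and completions up to $t$. A log-concave law has an increasing failure rate and an exponential moment. Hence, given $\G_t$, the remaining sizes in all lists are independent of each other and of future arrival times. Each has the law of $S$, except that the residual of a job in service may be stochastically smaller. In particular,
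\begin{equation}\label{e:VQ}
Q_i(t)-1\le\E[V_i(t)\mid\G_t]\le Q_i(t).
\end{equation}
Until server $i$ is next seen, the reports and choices do not depend on its remaining list.

It follows that, given the report history, a server with report $k\ge1$ of age $\alpha$ has expected work between $k-1-\mu_i\alpha$ and $\E(\Gamma_k-\mu_i\alpha)^+$. With $n=\lfloor\mu_i\alpha/2\rfloor$, the latter is at most
\[
(k-n)^++\E(\Gamma_n-2n)^+\le(k-n)^++\tfrac14\mathrm{Var}\,S,
\]
because $(z-n)^+\le z^2/(4n)$ for $n\ge1$. A server with $k=0$ has no work. This proves (\ref{e:M}) for the Bayesian index.

Let $\Lambda_i^s(z)$ be the number of jobs in the list of server $i$ completed by its first $z$ units of work after time $s$. Then $M_i(s,t)=\Lambda_i^s(\mu_iB_i(s,t))$. Given $\G_s$, these are independent delayed renewal processes, and
\begin{gather}
\big|\E[\Lambda_i^s(z)\mid\G_s]-z\big|\le1,\label{e:R1}\\
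\PP\Big(\sup_{z'\le z}|\Lambda_i^s(z')-z'|>y\Bigm|\G_s\Big)\le Ce^{-cy^2/(z+y)}.\label{e:R2}
\end{gather}
The first bound follows from Wald's identity, as residual sizes have mean at most $1$. For the second, the event forces one of the first $z+y+1$ partial sums of the list to differ from its index by at least $y-1$, and Bernstein's maximal inequality applies.

We also use the Marcinkiewicz--Zygmund inequality. For independent centered $\xi_i$ and $p\ge2$, it gives
\begin{equation}\label{e:MZ}
\Big\|\frac1N\sum_{i=1}^N\xi_i\Big\|_p\le C_pN^{-1/2}\max_i\|\xi_i\|_p .
\end{equation}

\subsection{Bursts of Service}

For deterministic $s,t,h$ and integer $k\ge1$, the independence properties above give
\begin{equation}\label{e:up}
\PP\big(M_i((t-h)^+,t)>k\big)\le\PP(\Gamma_k\le\mu_+h)
\end{equation}
and
\begin{multline}\label{e:low}
\PP(Q_i(s+h)=0)\ge\PP(\Gamma_k\le\mu_ih)\\
\times\PP\big(Q_i(s)\le k,\ i\text{ is not seen in }(s,s+h]\big).
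\end{multline}
Indeed, the last event is determined by $\G_s$, the arrival times and the other servers' lists. Under (A), as $h/k\to0$,
\begin{equation}\label{e:SB}
\PP(\Gamma_k\le h)=(h/k)^{(a+o(1))k}.
\end{equation}
For the lower bound, let every size be at most $h/k$. For the upper bound, put $z=k/h$ and use $\PP(\Gamma_k\le h)\le(e\,\E e^{-zS})^k$ with
\[
\E e^{-zS}\le\PP(S\le z^{-1}\log^2z)+e^{-\log^2z}=z^{-a+o(1)}.
\]

\subsection{From Idleness to Delay}

The work $V$ falls at rate $N-I$ and jumps by an independent copy of $S$ at each arrival. Thus $\E V(H)=\int_0^H(\E I-N\eps)\,dt$. If $D<\infty$, then $\E V$ is Lipschitz with bounded time average, so $\E V(H)=o(H)$ as $H\to\infty$. Therefore
\begin{equation}\label{e:idle}
\Big\langle\frac1N\sum_i\PP(Q_i=0)\Big\rangle\le\frac{\eps}{\mu_-}.
\end{equation}
The next lemma uses the drift method of \cite{eryilmaz}, with test functions centered at the level.

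\begin{lemma}\label{l:pool}
Every policy has the following properties.

(a) For all $x\ge0$,
\[
(1-\eps)D\le W+x+1+\frac1\eps\sup_{i,t}\E\big[(\bar Q-x)^+\one\{Q_i=0\}\big].
\]

(b) $D\ge W$. If $x\to\infty$ and $\avg{\PP(\bar Q<x)}\to0$ as $\eps\to0$, then $D\ge(1-o(1))(W+x)$.
\end{lemma}

\begin{IEEEproof}
(a) We have
\[
\frac{d}{dt}\E(V-Nx)^2=2\E[(V-Nx)(I-N\eps)]+\lambda\E S^2 .
\]
By (\ref{e:VQ}), $\E[(V-Nx)I]\le N\E[(\bar Q-x)^+I]$. Average over time, drop the nonnegative terminal value and divide by $2N^2\eps$. Then use $\sum_i\mu_i=N$ and $\E\bar Q\le\E V/N+1$.

(b) Assume $D<\infty$. For $v\ge0$ and $K>0$, let $f(0)=0$ and $f'(z)=\min\{(z-v)^+,K\}$. By convexity,
\begin{multline*}
\frac d{dt}\E f(V)\ge-N\eps\,\E(V-v)^+\\
+\frac\lambda2\,\E\big[\min\{S,K/2\}^2\big]\,\PP(v\le V\le v+K/2).
\end{multline*}
Here $\E f(V(H))=o(H)$, and $\avg{\PP(V>v+K/2)}\le2\avg{\E V}/K$. Average over time and let $K\to\infty$. Since $V\ge v\one\{V\ge v\}+(V-v)^+$, we obtain
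\[
\lambda D\ge\avg{\E V}\ge(v+\lambda W)\big(1-\avg{\PP(V<v)}\big).
\]
Taking $v=0$ gives $D\ge W$. For the other claim, take $v=(1-\delta)Nx$ with $\delta>0$ fixed. On $\{\bar Q\ge x\}$, the work includes at least $N(x-1)$ unstarted jobs. Chebyshev's inequality then gives $\avg{\PP(V<v)}\to0$. Finally let $\delta\to0$.
\end{IEEEproof}

\section{The Level and Proof of Lemma~\ref{l:ssc}}\label{a:level}

Consider a myopic policy, with $\tau=2/\mu_-$, or the expiry policy. After enlarging $c_0$, both satisfy
\begin{align}
w_i&\ge k_i/\nu_i-c_0\quad\text{if }\alpha_i\le\tau,\label{e:I1}\\
w_i&\le(k_i/\nu_i-\alpha_i/2)^++c_0.\label{e:I2}
\end{align}
Note that $\mu_-\le\nu_i\le\mu_+$ and $\sum_i\nu_i=N$. Let $\theta(u)$ be the least index faced by the customer arriving at time $u$. With $\kappa=\mu_-/(4\mu_+)$, define the \emph{level}
\[
\Theta(t)=\max\Big\{c_0,\ \max_{\text{arrivals }u\le t}\big[\theta(u)-\kappa(t-u)\big]\Big\}.
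\]
It is $\G_t$-measurable, and
\begin{equation}\label{e:lip}
\theta(u)\le\Theta(u),\qquad\Theta(s)\le\Theta(t)+\kappa(t-s)\quad(s\le t).
\end{equation}

Fix $t$ and a constant $\gamma\in(0,\mu_-/16]$, to be chosen in Lemma~\ref{l:level}. Define
\begin{align*}
R_i&=1+\sup_{0\le s\le t}\big[|M_i(s,t)-\mu_iB_i(s,t)|-\gamma(t-s)\big],\\
R_0&=\sup_{0\le s\le t}\big[N^{-1}|A(s,t)-\lambda(t-s)|-\gamma(t-s)\big],
\end{align*}
and $Z=R_0+N^{-1}\sum_{i\ge1}R_i\ge1$. For $s\le s'\le t$, subtraction gives
\begin{equation}\label{e:reg}
|M_i(s,s')-\mu_iB_i(s,s')|\le2R_i+2\gamma(t-s).
\end{equation}

\begin{lemma}\label{l:R}
We have $\PP(R_i>y)\le Ce^{-cy}$. There is a constant $C_1$ such that $\E Z^p\le C_p$ and $\PP(Z>C_1)\le C_pN^{-p}$ for all $p\ge1$.
\end{lemma}

\begin{IEEEproof}
For integers $n\ge1$, put $s_n=(t-n)^+$ and
\[
\xi_{i,n}=\Big(2\sup_{z\le\mu_+n}|\Lambda_i^{s_n}(z)-z|-\gamma(n-1)\Big)^+ .
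\]
Treating each range $n-1\le t-s\le n$ separately gives $R_i\le1+\max_n\xi_{i,n}$. By (\ref{e:R2}), $\PP(\xi_{i,n}>y\mid\G_{s_n})\le Ce^{-c(n+y)}$ for $y\ge0$. A union bound proves the first claim.

Given $\G_{s_n}$, the $\xi_{i,n}$ are independent over $i$. By (\ref{e:MZ}), their average is at most $Ce^{-cn}$ plus a variable whose $p$-norm is at most $C_pN^{-1/2}e^{-cn/p}$. Summing over $n$ gives $N^{-1}\sum_{i\ge1}R_i\le C+\zeta$, with $\|\zeta\|_p\le C_pN^{-1/2}$. The exponential martingales of the time-reversed Poisson process give $\PP(R_0>y)\le2e^{-cNy}$. The claims on $Z$ follow.
\end{IEEEproof}

\begin{lemma}\label{l:level}
For a small enough constant $\gamma$ and all $\eps\le\gamma$, the following hold almost surely.

(i) $Q_i(s)\le\nu_i\Theta(s)+CR_i+2\gamma(t-s)$ for all $s\le t$.

(ii) $|\bar Q(t)-\Theta(t)|\le CZ$ and $|Q_i(t)-\nu_i\Theta(t)|\le C(R_i+Z)$.

(iii) If $\Theta(t)>c_0$, some customer arriving at a time $u\in[t-CZ,t]$ finds all indices at least $\Theta(t)$. The report $k$ and age $\alpha$ that it sees for server $i$ satisfy
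\[
k\ge\nu_i(\Theta(t)-c_0+\alpha/2),\qquad\alpha\le C(R_i+Z).
\]
\end{lemma}

\begin{IEEEproof}
In this proof $C$ does not depend on $\gamma$.

For (i), put $g(z)=\nu_i(\Theta(s)+\kappa(s-z)+c_0)$ and $s_0=\sup\{z\le s:Q_i(z)\le g(z)\}$. The set contains $0$. We have $Q_i(s_0)\le g(s_0)+1$, and $Q_i>g>0$ on $(s_0,s]$. Suppose that consecutive visits $v<v'$ in this interval were at most $\tau$ apart. By (\ref{e:I1}) and (\ref{e:lip}), the index of server $i$ at $v'$ would exceed $\Theta(s)+\kappa(s-v)\ge\theta(v')$, which is impossible. So there are at most $1+(s-s_0)/\tau$ visits, and (\ref{e:reg}) gives
\begin{multline*}
Q_i(s)\le\nu_i(\Theta(s)+c_0)+2+2R_i+2\gamma(t-s)\\
+(\nu_i\kappa+1/\tau+2\gamma-\mu_i)(s-s_0).
\end{multline*}
The last coefficient is negative, which proves (i). At $s=t$ this gives the upper bounds on $Q_i(t)$ and $\bar Q(t)$ in (ii). The lower bounds are trivial if $\Theta(t)=c_0$.

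Now let $\Theta(t)>c_0$. Let $u$ attain the maximum defining $\Theta(t)$, and put $\sigma=t-u$ and $\theta=\theta(u)=\Theta(t)+\kappa\sigma$. For each $i$, (\ref{e:I2}) gives
\[
k\ge\nu_i(\theta-c_0+\alpha/2),
\]
where $k=Q_i(v)$ and $v=u-\alpha$. On the other hand, (i) and (\ref{e:lip}) give
\[
k\le\nu_i(\theta+\kappa\alpha)+CR_i+2\gamma(\sigma+\alpha).
\]
Since $\kappa\le1/4$ and $2\gamma\le\nu_i/8$, we obtain $\alpha\le C(R_i+\gamma\sigma)$. By (\ref{e:reg}),
\[
Q_i(u)\ge k-M_i(v,u)\ge\nu_i\theta-C(R_i+\gamma\sigma).
\]
The definition of $Z$ also gives $\bar Q(t)\ge\bar Q(u)-Z-(\eps+2\gamma)\sigma$. Averaging over $i$, we find
\[
\bar Q(t)\ge\Theta(t)+(\kappa-C\gamma)\sigma-CZ .
\]
Fix $\gamma$ so that $C\gamma\le\kappa/2$. Since $\bar Q(t)\le\Theta(t)+CZ$, we obtain $\sigma\le CZ$. This proves (iii) and the first part of (ii). Finally, $t-v\le C(R_i+Z)$, so $Q_i(t)\ge k-M_i(v,t)\ge\nu_i\Theta(t)-C(R_i+Z)$.
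\end{IEEEproof}

Lemma~\ref{l:ssc} follows from Lemmas~\ref{l:R} and~\ref{l:level}(ii). We need two further consequences.

\begin{lemma}\label{l:red}
Both policies have $D<\infty$. If $N\le\eps^{-1/2}$, then $D=(1+o(1))W$. For any $N$, if $x\ge0$ satisfies
\[
\sup_{i,t}\PP(Q_i(t)=0,\ \bar Q(t)>x)\le\eps^{1+\delta}
\]
with $\delta>0$ fixed, then $(1-\eps)D\le W+x+1+o(1)$.
\end{lemma}

\begin{IEEEproof}
By Lemma~\ref{l:ssc}, every moment of $\bar Q\one\{Q_i=0\}$ is bounded. For the first two claims, apply Lemma~\ref{l:pool} with $x=\eps^{-1/4}$, noting that $W\ge\eps^{-1/2}/2$ when $N\le\eps^{-1/2}$. For the last, apply H\"older's inequality in Lemma~\ref{l:pool}(a).
\end{IEEEproof}

When $N\le\eps^{-1/2}$ we have $L=o(W)$, so the delay formulas of Theorems~\ref{t:opt} and~\ref{t:poa} hold in that range. \emph{From here through Appendix~\ref{a:inf} we assume $N\ge\eps^{-1/2}$.} Then $\PP(Z>C_1)$ is negligible.

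\begin{lemma}\label{l:slow}
There is a constant $C$ such that the following hold for integers $1\le T\le\ell^3$.

(a) Except with negligible probability, $\Theta(s)\le\Theta(t)+C$ for all $s\in[(t-T)^+,t]$.

(b) Let $\mathcal B_t(T)$ be the event that $\Theta(s)>\Theta(t)+C$ for some $s\in[t,t+T]$. Then $\avg{\PP(\mathcal B_t(T))}\le\eps^{1/3}$.
\end{lemma}

\begin{IEEEproof}
By (\ref{e:lip}), it suffices to consider the nonnegative times $s=t\pm n$ with integer $0\le n\le T$. Apply Lemma~\ref{l:level}(ii) at each of them, and use (\ref{e:R1})--(\ref{e:MZ}). Except with negligible probability, for all these $s$ and all integers $0\le n\le T$, we have $|\Theta(s)-\bar Q(s)|\le C$ and
\[
\Big|\frac1N\sum_j\Lambda_j^s(\mu_jn)-n\Big|\le2,\quad\Big|\frac{A(s,s+n)}N-n\Big|\le1 .
\]
As $M_j(s,s+n)\le\Lambda_j^s(\mu_jn)$, we get $\bar Q(t-n)\le\bar Q(t)+3$. This proves (a).

For (b), let $\mathcal U$ be the set of servers that are idle for more than one time unit in $[t,t+T]$. For $j\notin\mathcal U$ and $1\le n\le T$, we have $M_j(t,t+n)\ge\Lambda_j^t(\mu_j(n-1))$. Thus
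\[
\bar Q(t+n)\le\bar Q(t)+4+Y,\quad Y=\frac1N\sum_{j\in\mathcal U}\Lambda_j^t(\mu_+T).
\]
By (\ref{e:idle}), $\avg{\E|\mathcal U|/N}\le T\eps/\mu_-$. The Cauchy--Schwarz inequality gives $\avg{\E Y}\le CT\sqrt{T\eps}$. Markov's inequality for $\{Y>1\}$ finishes the proof.
\end{IEEEproof}

\section{Proof of Theorem~\ref{t:opt}}\label{a:opt}

Fix $\delta\in(0,1)$, and note that $aL\log L=(1+o(1))\ell$.

\emph{Lower bound.} Take any policy with $D<\infty$, allowing $d$ inspections per arrival. Appendix~\ref{a:pre} applies, with an inspected server counted as seen. Let $y=\lfloor(1-\delta)L\rfloor$ and fix $h>0$. The expected number of servers seen in $(s,s+h]$ is at most $(d+1)Nh$. By (\ref{e:low}) and (\ref{e:idle}),
\[
\Big\langle\frac1N\sum_i\PP(Q_i\le y)\Big\rangle\le(d+1)h+\frac{\eps}{\mu_-\PP(\Gamma_y\le\mu_-h)}.
\]
By (\ref{e:SB}), the last term is $\eps^{\delta+o(1)}$. Since $h$ is arbitrary,
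\begin{equation}\label{e:all}
\Big\langle\frac1N\sum_i\PP(Q_i\le y)\Big\rangle\to0,
\end{equation}
uniformly over policies. If $\bar Q<(1-\delta)y$, at least a fraction $\delta$ of the queues are at most $y$. Hence $\avg{\PP(\bar Q<(1-\delta)y)}\to0$. Apply Lemma~\ref{l:pool}(b) and let $\delta\to0$.

\emph{Upper bound.} Use the expiry policy and put $x=(1+\delta)L$. Suppose that $Z\le C_1$ and $\bar Q(t)>x$. By Lemma~\ref{l:level}, all indices were at least $x-C>0$ at some arrival after time $t-C$. So server $i$ then had an unexpired report of at least $x-C$. If $Q_i(t)=0$, it has completed at least $x-C$ jobs in the last $C+\tau$ time units. By (\ref{e:up}) and (\ref{e:SB}), this has probability at most $\eps^{1+\delta+o(1)}$. Apply Lemma~\ref{l:red} and let $\delta\to0$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{t:poa}}\label{a:poa}

\subsection{Upper Bound}

The following lemma limits how long selfish customers neglect a server. It does not use (A).

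\begin{lemma}\label{l:gap}
Assume (B). Fix $\beta\in(1/(b+1),1)$ and put $J=\lceil\ell^\beta\rceil$. Under a myopic policy, the following holds except with negligible probability. If $\Theta(t)>c_0$, then $Q_i(v)\ge\mu_i(\Theta(t)-c_0)$ for some $v\in[t-CJ,t]$.
\end{lemma}

\begin{IEEEproof}
Put $T=\lceil\ell^2\rceil$. After discarding negligible events, we may assume that $Z\le C_1$, that $R_i\le\ell^{3/2}$, and that Lemma~\ref{l:slow}(a) applies. Take $u,k,\alpha$ from Lemma~\ref{l:level}(iii) and put $v=u-\alpha$, so that $t-v=o(T)$. If $k<\mu_i\Theta(t)+2J$, the lower bound on $k$ gives $\alpha\le CJ$, and we are done.

Suppose instead that $k\ge\mu_i\Theta(t)+2J$. Let
\[
s_0=\sup\{s\le v:Q_i(s)\le\mu_i\Theta(t)+J\}
\]
and $s_1=\max\{s_0,t-T\}$. On $(s_1,v]$ the server is busy, and each of its reports exceeds $\mu_i\Theta(t)+J$. It is chosen only when its index is at most $\Theta(t)+C$. By (\ref{e:M}), consecutive visits in this interval are at least $J/(2\mu_+)$ apart.

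If $s_0<t-T$, there are only $o(T)$ such visits. Lemma~\ref{l:level}(i) at time $t-T$ and (\ref{e:reg}) then give
\[
k\le\mu_i\Theta(t)-(\mu_--4\gamma-o(1))T,
\]
a contradiction. Hence $s_1=s_0$. In $(s_0,v]$, visits outnumber completions by at least $J-1$. So at least $J-2$ gaps between consecutive visits contain no completion.

Cut $[(t-T)^+,t]$ into consecutive cells of length $J/(4\mu_+)$, discarding any remainder. There are at most $T$ cells. Call a cell \emph{stalled} if server $i$ is busy at its start and completes nothing during it. Each of the above gaps contains a stalled cell. Given the history at its start, a cell is stalled with probability at most
\[
\PP\big(S>\mu_-J/(4\mu_+)\big)=\exp(-J^{b+o(1)}).
\]
The probability of $J-2$ stalled cells is therefore at most
\[
\big(T\exp(-J^{b+o(1)})\big)^{J-2}=\exp(-\ell^{\beta(b+1)+o(1)}),
\]
which is negligible.
\end{IEEEproof}

Fix such a $\beta$ and $\delta>0$, and put $x=(1+\delta)L/((1-\beta)\mu_-)$. Suppose that $Q_i(t)=0$ and $\bar Q(t)>x$. Outside a negligible event, Lemmas~\ref{l:level}(ii) and~\ref{l:gap} show that server $i$ completed at least $\mu_-x-C$ jobs in the last $CJ$ time units. By (\ref{e:up}) and (\ref{e:SB}), this has probability at most
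\[
\exp\big(-(a+o(1))\mu_-x(1-\beta)\log\ell\big)=\eps^{1+\delta+o(1)}.
\]
Apply Lemma~\ref{l:red}, then let $\delta\to0$ and $\beta\downarrow1/(b+1)$.

\subsection{Lower Bound}

Fix $\beta\in(0,1/(b+1))$ and $\delta\in(0,1)$. Put
\[
J=\lceil\ell^\beta\rceil,\qquad T=J^2,\qquad y=\Big\lfloor\frac{(1-\delta)L}{1-\beta}\Big\rfloor .
\]
Let $\mathcal E_i=\{\mu_i\Theta(t)-J\le Q_i(t)\le y\}\in\G_t$. Let $\mathcal F_i$ be the event that the next $J$ unstarted jobs in the list of server $i$ all have size above $\mu_+J$. It is independent of $\G_t$ and has probability
\[
q=\exp(-J^{b+1+o(1)})=\eps^{o(1)}.
\]
On $\mathcal F_i$, the server completes at most $J$ jobs in $(t,t+T]$.

Consider the event $(\mathcal E_i\cap\mathcal F_i)\setminus\mathcal B_t(T)$. The $n$-th visit in $(t,t+T]$ reports at least $\mu_i\Theta(t)+n-2J$. For $n\ge3J$, (\ref{e:M}) shows that any next visit in this window comes at least $J/(2\mu_+)$ later. So there are at most $C_2J$ visits, where $C_2=3+2\mu_+$. In particular, $Q_i\le k:=\lfloor y+C_2J\rfloor$ throughout the window.

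Put $h=J/(4C_2)$. The times $s\in[t,t+T-h]$ with a visit in $(s,s+h]$ have measure at most $C_2Jh=T/4$. Those without one thus have measure at least $T/2$. Integrating (\ref{e:low}) over $s$ gives
\begin{multline*}
\int_t^{t+T}\PP(Q_i(s+h)=0)\,ds\\
\ge\frac T2\,\PP(\Gamma_k\le\mu_-h)\big(q\,\PP(\mathcal E_i)-\PP(\mathcal B_t(T))\big).
\end{multline*}
By (\ref{e:SB}), $\PP(\Gamma_k\le\mu_-h)=\eps^{1-\delta+o(1)}$. Average over $i$ and $t$, and use (\ref{e:idle}) and Lemma~\ref{l:slow}(b). This gives
\[
\Big\langle\frac1N\sum_i\PP(\mathcal E_i)\Big\rangle\le q^{-1}\big(\eps^{\delta+o(1)}+\eps^{1/3}\big)\to0 .
\]
Lemmas~\ref{l:R} and~\ref{l:level}(ii) give $\PP(Q_i(t)<\mu_i\Theta(t)-J)\le C/J$. Hence (\ref{e:all}) holds for the present $y$. It also holds for the average over the slowest class, which contains a fixed share of the servers.

For a server in that class, Lemma~\ref{l:ssc} gives
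\[
\PP\big(\bar Q<(1-\delta)y/\mu_-\big)\le\PP(Q_i\le y)+C/(\delta y).
\]
The time average of the left side therefore tends to zero. Apply Lemma~\ref{l:pool}(b), then let $\delta\to0$ and $\beta\uparrow1/(b+1)$. This proves the formula for $D^{(m)}$. The remaining claims follow from Theorem~\ref{t:opt}, since both formulas are uniform in $N$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{t:inf}}\label{a:inf}

\emph{Upper bounds.} Here $W=O(1)$, and a server completes at most $1+\mu_+h/s_*$ jobs in time $h$. The burst in the upper bound of Appendix~\ref{a:opt} is thus impossible when $x$ is a large constant. By Lemma~\ref{l:red}, the expiry policy has bounded delay. In the same way, Lemmas~\ref{l:gap} and~\ref{l:red} give $D^{(m)}=O(\ell^\beta)$ for every $\beta\in(1/(b+1),1)$.

\emph{Lower bound.} Fix $\beta\in(0,1/(b+1))$ and put $J=\lceil\ell^\beta\rceil$. Choose $\eta\in(0,1)$ with $\PP(S\le1-\eta)>0$. Put
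\[
k=\lceil3/\eta\rceil J,\qquad h_i=(1-\eta)k/\mu_i,\qquad T=KJ^2,
\]
where the integer constant $K$ is so large that $T/(k+J+1)>h_i+1$ for all $i$. Then
\[
\PP(\Gamma_k\le\mu_ih_i)\ge\PP(S\le1-\eta)^k=\eps^{o(1)}.
\]
Let $\mathcal E_i=\{Q_i(t)\le J,\ \mu_i\Theta(t)\le2J\}$. Let $\mathcal F_i$ be the event that the next $J$ unstarted jobs of server $i$ all have size above $\mu_+KJ$. As before, $\mathcal F_i$ is independent of $\G_t$, has probability $\eps^{o(1)}$, and allows at most $J$ completions in $(t,t+T]$.

On $(\mathcal E_i\cap\mathcal F_i)\setminus\mathcal B_t(2T)$, there is a unit interval of times $s\in[t,t+2T]$ with $Q_i(s)\le k$ and no visit in $(s,s+h_i]$. To see this, consider two cases.
\begin{itemize}
\item If $Q_i<k$ throughout $[t,t+T]$, there are at most $k+J$ visits. Some interval without visits is then longer than $h_i+1$.
\item Otherwise, some visit by time $t+T$ reports exactly $k$. By (\ref{e:M}), any next visit by time $t+2T$ comes at least $(k-2J)/\mu_i-C>h_i+1$ later.
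\end{itemize}
Integrate (\ref{e:low}) over $[t,t+2T]$ and average as in Appendix~\ref{a:poa}. This gives
\[
\Big\langle\frac1N\sum_i\PP(\mathcal E_i)\Big\rangle\le\eps^{-o(1)}\big(T\eps+\eps^{1/3}\big)\to0 .
\]
By Lemmas~\ref{l:R} and~\ref{l:level}(ii), $\PP(\bar Q(t)<J/(2\mu_+))\le\PP(\mathcal E_i)+C/J$. Hence $D^{(m)}\ge c\,\ell^\beta$ for every $\beta\in(0,1/(b+1))$.\hfill\IEEEQED

\section{Proofs of Theorems~\ref{t:info} and~\ref{t:pay}}\label{a:mech}

\subsection{One Class}

Consider $n\ge2$ servers of speed $\mu$ at load $\rho=1-\eps$. Use either uniformly random routing or the expiry policy with uniform tie-breaking. The system regenerates whenever an arrival finds it empty with every report expired. The time-average work is bounded, and from bounded work a long enough pause in arrivals leads to this state. So the cycles have finite mean. The long-run averages below therefore exist, and Little's law holds.

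Let $\omega$ be the mean work found at the recommended server, and let $v$ be the time-average work per server. The mean delay is $(\omega+1)/\mu$. A customer of size $S$ who finds work $V_i$ contributes $(SV_i+S^2/2)/\mu$ to the time integral of the work. This gives Brumelle's formula \cite{brumelle}, $v=\rho(\omega+\E S^2/2)$. Hence
\begin{equation}\label{e:ob}
v\ge\omega\quad\Longleftrightarrow\quad\omega\le\frac{\rho\,\E S^2}{2\eps}.
\end{equation}
Random routing gives equality. By Theorem~\ref{t:opt}, after rescaling time, the expiry policy has $\omega\le(1+o(1))(\E S^2/(2n\eps)+L)$. So it satisfies (\ref{e:ob}) for small $\eps$.

Poisson arrivals see time averages, and the servers are exchangeable. Given the recommendation, any other specified server therefore has mean work $(nv-\omega)/(n-1)\ge\omega$. This proves part 1 of Theorem~\ref{t:info}, the case $N=1$ being trivial.

\subsection{Several Classes}

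Split the arrivals as in Definition~\ref{d:pay}. The classes become independent systems of the above kind. If class $m$ has $N_m$ servers of speed $\mu^{(m)}$, Theorem~\ref{t:opt} and $N\ge1/\eps$ give
\[
D_m=(1+o(1))L/\mu^{(m)}.
\]
A deviation within the recommended class does not help. By independence and (\ref{e:ob}), a deviation to another class $m'$ gives expected delay at least $D_{m'}$.

With the tolls of Definition~\ref{d:pay}, obeying thus costs $D_{\max}$, and every deviation costs at least $D_{\max}$. The sum a customer receives does not depend on its own choice. The platform always holds just the last toll, so its budget is nonnegative and bounded. The mean delay is
\[
\sum_m\frac{N_m\mu^{(m)}}N D_m=(1+o(1))L .
\]
This proves Theorem~\ref{t:pay}.

Without tolls, let the platform toss an independent private coin for each class at time $0$, choosing between the expiry policy and random routing. Random routing has delay of order $1/\eps$, which exceeds $D_{\max}$. The coins can therefore be biased so that every class has expected delay exactly $D_{\max}$. The inequalities above are preserved under mixing, so this policy is obedient. Hence $D^{(\mathrm{info})}\le(1+o(1))L/\mu_-$.

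\subsection{The Lower Bound without Money}

Take any obedient policy, and let $v_j$ be the time average of $\E V_j$. The integral of $\sum_iQ_i$ over $[0,H]$ is at most the total delay of the customers who arrive by $H$. Together with obedience, this gives, for every $j$,
\[
D\le\sum_i\Phi(i,i)\le\sum_i\Phi(i,j)=\frac{v_j+1}{\mu_j}.
\]
By (\ref{e:VQ}), $\sum_jv_j\le ND$. So the numbers $v_j+1-\mu_jD$ are nonnegative and sum to at most $N$. The average of $v_j+1$ over the slowest class is thus at most $\mu_-D+C$. By (\ref{e:VQ}) and (\ref{e:all}) in Appendix~\ref{a:opt}, the same average is at least $(1-o(1))L$. Therefore $D\ge(1-o(1))L/\mu_-$, which completes the proof of Theorem~\ref{t:info}.\hfill\IEEEQED

\begin{thebibliography}{20}

\bibitem{wang} J.~Wang and M.~Hu, ``Efficient inaccuracy: User-generated information sharing in a queue,'' \emph{Management Science}, vol.~66, no.~10, 2020.

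\bibitem{li} H.~Li, L.~Duan, and N.~B. Shroff, ``When mobile crowdsourcing meets queueing systems: Human-in-the-loop learning,'' arXiv:2606.18392, 2026.

\bibitem{naor} P.~Naor, ``The regulation of queue size by levying tolls,'' \emph{Econometrica}, vol.~37, 1969.

\bibitem{winston} W.~Winston, ``Optimality of the shortest line discipline,'' \emph{Journal of Applied Probability}, vol.~14, 1977.

\bibitem{mitz} M.~Mitzenmacher, ``How useful is old information?'' \emph{IEEE Transactions on Parallel and Distributed Systems}, vol.~11, 2000.

\bibitem{dahlin} M.~Dahlin, ``Interpreting stale load information,'' \emph{IEEE Transactions on Parallel and Distributed Systems}, vol.~11, 2000.

\bibitem{lsq} S.~Vargaftik, I.~Keslassy, and A.~Orda, ``LSQ: Load balancing in large-scale heterogeneous systems with multiple dispatchers,'' arXiv:2003.02368, 2020.

\bibitem{altman} E.~Altman, T.~Jim\'enez, R.~N\'u\~nez-Queija, and U.~Yechiali, ``Optimal routing among $\cdot$/M/1 queues with partial information,'' \emph{Stochastic Models}, vol.~20, 2004.

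\bibitem{atar} R.~Atar and D.~Lipshutz, ``Heavy traffic limits for join-the-shortest-estimated-queue policy using delayed information,'' \emph{Mathematics of Operations Research}, vol.~46, 2021.

\bibitem{zhou} X.~Zhou, N.~Shroff, and A.~Wierman, ``Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers,'' arXiv:2002.08908, 2020.

\bibitem{mendelson} G.~Mendelson and X.~Kuang, ``Load balancing using sparse communication,'' arXiv:2206.02410, 2022.

\bibitem{anselmi} J.~Anselmi and F.~Dufour, ``Power-of-$d$-choices with memory: Fluid limit and optimality,'' arXiv:1802.06566, 2018.

\bibitem{boor} M.~van der Boor, S.~Borst, and J.~van Leeuwaarden, ``Hyper-scalable JSQ with sparse feedback,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~3, no.~1, 2019.

\bibitem{hellemans} T.~Hellemans, G.~Kielanski, and B.~Van Houdt, ``Performance of load balancers with bounded maximum queue length in case of non-exponential job sizes,'' arXiv:2201.03905, 2022.

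\bibitem{boor2} M.~van der Boor, S.~Borst, and J.~van Leeuwaarden, ``Optimal hyper-scalable load balancing with a strict queue limit,'' \emph{Performance Evaluation}, 2021.

\bibitem{bell} C.~E. Bell and S.~Stidham, ``Individual versus social optimization in the allocation of customers to alternative servers,'' \emph{Management Science}, vol.~29, no.~7, 1983.

\bibitem{kremer} I.~Kremer, Y.~Mansour, and M.~Perry, ``Implementing the `wisdom of the crowd','' \emph{Journal of Political Economy}, vol.~122, 2014.

\bibitem{lingenbrink} D.~Lingenbrink and K.~Iyer, ``Optimal signaling mechanisms in unobservable queues,'' \emph{Operations Research}, vol.~67, 2019.

\bibitem{eryilmaz} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Systems}, vol.~72, 2012.

\bibitem{brumelle} S.~L. Brumelle, ``On the relation between customer and time averages in queues,'' \emph{Journal of Applied Probability}, vol.~8, 1971.

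\end{thebibliography}

\end{document}
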